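# A SHORT PROOF OF THE FAULT-TOLERANT PROPERTY OF PROBABILISTIC NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A layer of a probabilistic neural network maps its input to the logarithms of the posterior probabilities of mixture components. Grim proved that if these logarithms are regularized by a parameter $\delta$ and computed with accuracy $\epsilon$, then the information loss is less than $\delta+2\epsilon$. We prove this theorem in full generality by a single application of the inequality $\ln t\le t-1$. The posterior distribution given the output, which the original proof has to estimate, cancels. As a separate supplement, we lower the bound to $\epsilon^2/2+2\epsilon\delta$ for small parameters and find the exact worst-case loss there.

## 1 Introduction

In the probabilistic approach to neural networks, the neurons of a layer correspond to the components of a finite mixture. A layer that outputs the posterior probabilities of the components, or one-to-one functions of them, retains all the Shannon information about the component index (cf. [11]). In practice the outputs are inaccurate or rounded. Grim [6, Theorem 5.1] showed that for logarithmic outputs the resulting loss has a bound independent of the mixture and of the number of neurons.

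His proof is the only one of this theorem known to us. It estimates the posterior distribution given the output on each level set of the transform, compares it with the posterior distribution given the input, and converts the comparison into an inequality between entropies.

We show that no such estimate is needed. The device we use is classical: it is the textbook proof of Gibbs' inequality from $\ln t\le t-1$ (cf. [5]), applied to weights that need not sum to one. The same device underlies the variational bounds on mutual information of Barber and Agakov [2] and of Nguyen, Wainwright and Jordan [9] (cf. [10], and [8] for approximate sufficiency). The unnormalized bound of [9] is the closest to our argument, and the bound of conditional information by maximal leakage [7] is also related. Our observation is that the exponentiated outputs of the layer are already the right weights, so that this device alone proves the theorem. None of these results is assumed in the proof.

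Sec. 2 fixes the notation and Sec. 3 contains the complete proof. Sections 4 and 5, on the best possible bound and on discretization, are supplements that the proof does not use.

## 2 Finite mixtures and information loss

Let $F(\cdot|m)$, $m\in\mathcal M=\{1,\dots,M\}$, be arbitrary probability distributions on a measurable space $\mathcal X$, with a priori probabilities $w(m)$. Components of zero probability affect no entropy and can be omitted, so we take $w(m)>0$. Let $\mu$ be a random index with distribution $w$, and let $X$ have distribution $F(\cdot|m)$ given $\mu=m$.

For a measurable transform $\mathbf T=(\mathrm T_1,\dots,\mathrm T_M):\mathcal X\to\mathcal Y\subset R^M$ we put $Y=\mathbf T(X)$ and denote the two posterior distributions by

$$w(m|X)=\Pr\{\mu=m\,|\,X\},\qquad u(m|Y)=\Pr\{\mu=m\,|\,Y\}.$$

The variables $w(\mu|X)$ and $u(\mu|Y)$ are almost surely positive. By definition,

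$$H(\mathcal M|\mathcal X)=-E\ln w(\mu|X),\qquad H(\mathcal M|\mathcal Y)=-E\ln u(\mu|Y).$$

Both entropies are finite because $\mathcal M$ is finite. The information loss is therefore

$$\Delta=I(\mathcal X,\mathcal M)-I(\mathcal Y,\mathcal M)=H(\mathcal M|\mathcal Y)-H(\mathcal M|\mathcal X)=E\ln\frac{w(\mu|X)}{u(\mu|Y)}.\tag{1}$$

## 3 Fault-tolerant property

The following statement is Theorem 5.1 of [6], except that we also allow equality in the hypothesis.

**Theorem 3.1**
Suppose that, for some $\delta>0$ and $\epsilon>0$,

$$\big|\mathrm T_m(x)-\ln[w(m|x)+w(m)\delta]\big|\le\epsilon,\qquad x\in\mathcal X,\ m\in\mathcal M.\tag{2}$$

Then $\Delta<\delta+2\epsilon$.

**Proof.** Put $R_m=e^{Y_m-\epsilon}$. Exponentiating (2) gives

$$e^{-2\epsilon}\,w(m|X)<R_m\le w(m|X)+w(m)\delta,\tag{3}$$

and hence

$$\Delta-2\epsilon\;=\;E\ln\frac{e^{-2\epsilon}\,w(\mu|X)}{u(\mu|Y)}\;<\;E\Big\{\frac{R_\mu}{u(\mu|Y)}\Big\}-1\;\le\;E\Big\{\sum_{m\in\mathcal M}R_m\Big\}-1\;\le\;\delta.\tag{4}$$

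The first inequality is $\ln t\le t-1$ together with the left half of (3). For the second, given $Y$ the numbers $R_m$ are fixed and $\mu=m$ has probability $u(m|Y)$, which cancels the denominator; indices with $u(m|Y)=0$ only enlarge the sum. The third is the right half of (3), summed over $m$. ∎

The proof in [6] passes through four stages:

- a conditional averaging of the hypothesis, to bound $u(m|y)$ from below (Eq. (33) there);
- a pointwise comparison of the two posteriors (Eq. (36));
- a second conditional averaging (Eq. (37));
- a splitting of the regularized logarithm into an entropy term and a correction (Eq. (38)).

Only then is the logarithmic inequality applied. In (4) it is applied first, and the four stages are replaced by one cancellation.

One could also normalize the $R_m$ and invoke the bound of [2]. That route requires Gibbs' inequality, an estimate of the normalized weights, and finally $\ln(1+\delta)<\delta$. The chain (4) has no more steps than the usual proof of Gibbs' inequality alone.

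The argument also uses less than (2). The right half of (3) enters only through the average $E\sum_m R_m\le1+\delta$, whereas the lower estimate of $u(m|y)$ in [6] needs it for each neuron and on each level set. Nor have we used that $Y$ is a function of $X$, so random faults are covered as well.

## 4 Worst-case information loss

The cancellation in (4) works for any positive weights determined by $Y$, and a more careful choice gives the best possible bound. We denote

$$\kappa=e^{2\epsilon},\quad \lambda=\frac{2\epsilon}{\kappa-1},\quad \alpha=\kappa\lambda,\quad \beta=2\epsilon e^{-\lambda},\quad c=\lambda-1-\ln\lambda.$$

Then $1<\alpha<\kappa$ and $\alpha=\lambda+2\epsilon$, and substitution shows that

$$1+c=\alpha-\ln\alpha=\frac{\alpha}{\kappa}+\ln\frac{\kappa}{\alpha}=\ln\frac{\kappa-1}{\beta}.\tag{5}$$

The constant $c$ is known. It is the logarithm of Specht's ratio, and it is Simic's bound on the relative entropy when the likelihood ratio varies by a factor of at most $\kappa$ (cf. [3, Sec. III]). This corresponds to $\delta=0$. What we add is the dependence on $\delta$.

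**Theorem 4.1**
Condition (2) implies

$$\Delta\le c+\beta\delta\le\epsilon^2/2+2\epsilon\delta.\tag{6}$$

If $\beta\delta\le1$, then $c+\beta\delta$ is the supremum of $\Delta$ over all finite mixtures and transforms satisfying (2).

**Proof.** Write $p_m=w(m|X)$, $d_m=w(m)\delta$ and $a_m=\max\{R_m-d_m,0\}$. Condition (2) says that $R_m\le p_m+d_m\le\kappa R_m$, whence

$$a_m\le p_m\le\kappa a_m+(\kappa-1)d_m.\tag{7}$$

The weights $S_m=\alpha a_m+\beta d_m$ are functions of $Y$, bounded and bounded away from zero. As in (4), $E\ln[S_\mu/u(\mu|Y)]\le E\sum_mS_m-1$. By (1), therefore,

$$\Delta\le E\sum_{m\in\mathcal M}\Big[p_m\ln\frac{p_m}{S_m}+\alpha a_m\Big]+\beta\delta-1,$$

where $0\ln0=0$. It suffices to show that each bracket is at most $(1+c)p_m$. By convexity in $p_m$, only the endpoints of (7) need checking.

We drop the index $m$. At $p=a$, since $S\ge\alpha a$, the bracket is at most $(\alpha-\ln\alpha)a=(1+c)p$. At $p=\kappa a+(\kappa-1)d$ we use the log-sum inequality [4, Theorem 2.7.1],

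$$(s+t)\ln\frac{s+t}{s'+t'}\le s\ln\frac{s}{s'}+t\ln\frac{t}{t'},\qquad s,t,s',t'\ge0,$$

with $0\ln(0/0)=0$. Together with (5) it bounds the bracket by

$$\kappa a\ln\frac{\kappa}{\alpha}+(\kappa-1)d\ln\frac{\kappa-1}{\beta}+\alpha a=(1+c)p.$$

This proves the first inequality in (6). The second follows from $\beta\le2\epsilon$ and

$$c=(\epsilon\coth\epsilon-1)+\ln\frac{\sinh\epsilon}{\epsilon}\le\frac{\epsilon^2}{3}+\frac{\epsilon^2}{6}.$$

Here we used $\epsilon\cosh\epsilon\le(1+\epsilon^2/3)\sinh\epsilon$ and $\sinh\epsilon\le\epsilon e^{\epsilon^2/6}$, both of which hold term by term in the power series.

For sharpness, let $\beta\delta\le1$. Choose rationals $0<\theta<1$ and $0<\rho\le e^{-1-c}$ with a common denominator $k$. Let $\mathcal X=\mathcal M=Z_n\times Z_k$, viewed as $n\ge2$ rows of length $k$, and put $d=\delta/(nk)$. We define a distribution $\nu$ on this group as follows.

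- In each nonzero row, $\nu$ equals $(\kappa-1)d$ at $\rho k$ points and vanishes elsewhere. These rows have total mass $\tau=(1-1/n)\rho(\kappa-1)\delta$, and $\tau<\beta\delta\le1$ by (5).
- In row zero, $\nu$ equals $\kappa a$ at $\theta k$ points and $a$ elsewhere, where $a>0$ is chosen to give this row mass $1-\tau$.

Let $w$ be uniform and $F(x|m)=\nu(m-x)$. Then $X$ is uniform and $w(m|x)=\nu(m-x)$. In each row, the values of $\ln(\nu+d)$ span an interval of length at most $2\epsilon$. Let $\mathrm T_m(x)$ be the midpoint of this interval for the row containing $m-x$. Then (2) holds.

The output $Y$ depends only on the row of $X$. Hence $H(\mathcal M|\mathcal Y)$ is at least the entropy of $\mu$ given that row. This is the entropy of the distribution $\bar\nu$ obtained by averaging $\nu$ within rows. With $v=1+\theta(\kappa-1)$ we get

$$\Delta\ge H(\bar\nu)-H(\nu)=\sum\nu\ln\frac{\nu}{\bar\nu}=(1-\tau)\Big[\alpha\Big(1-\frac1v\Big)-\ln v\Big]+\tau\ln\frac1\rho.$$

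Now let $v\to\alpha$, $\rho\to e^{-1-c}$ and $n\to\infty$. By (5), $\tau\to\beta\delta$ and the right-hand side tends to $(1-\beta\delta)c+\beta\delta(1+c)=c+\beta\delta$. ∎

## 5 Discrete transforms

The fault-tolerant property was used in [6] to justify replacing continuous outputs by finitely many levels. We keep the same thresholds and define the level of the $m$-th neuron by

$$j_m(x)=\Big\lfloor\frac1\epsilon\ln\Big[1+\frac{w(m|x)}{w(m)\delta}\Big]\Big\rfloor.$$

It takes at most $1+\lfloor\epsilon^{-1}\ln[1+1/(w(m)\delta)]\rfloor$ values.

**Corollary 5.1**
The discrete transform $\mathrm T_m(x)=\ln[w(m)\delta]+(j_m(x)+\tfrac12)\epsilon$ satisfies both

$$\Delta<\delta+\epsilon\qquad\text{and}\qquad\Delta\le\epsilon^2/8+\epsilon\delta.$$

**Proof.** Condition (2) holds with $\epsilon/2$ in place of $\epsilon$. Apply Theorems 3.1 and 4.1. ∎

Corollary 6.1 of [6] represents each interval by its upper endpoint instead. That choice satisfies (2) with accuracy $\epsilon$, so its bound $\delta+2\epsilon$ also follows from Theorem 3.1. For other scalar quantizers of probability vectors, bounds quadratic in the step size were obtained by Adler, Tang and Polyanskiy [1].

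## 6 Concluding remarks

The chain (4) explains the two terms of Grim's bound. The weights $R_m$, which can be read from the output, fall below the true posterior probabilities by a factor of at most $e^{2\epsilon}$, and this costs $2\epsilon$. Their total mass exceeds one by at most $\delta$, and this costs $\delta$.

The examples in Theorem 4.1 use an unbounded number of components. We have not determined the worst-case loss for a fixed number of neurons.
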